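# A SHORT PROOF OF THE ERGODICITY OF THE EQUI-ENERGY SAMPLER

Claude

*Autonomous unpublished manuscript*

We give a short proof that every chain of the equi-energy sampler of Kou, Zhou and Wong converges to its target distribution, both in total variation and in the sense of the strong law of large numbers. The proof works on a general state space, for any number of chains, under the three original hypotheses. It rests on two properties of the importance weight between neighboring chains: the weight is bounded, and the acceptance probability of a jump depends on the current state only through this one number.

**1. Introduction.** The usual justification of a Monte Carlo sampler is the convergence theorem for Markov chains. That theorem is no longer available when a sampler reuses stored output. The equi-energy (EE) sampler of Kou, Zhou and Wong [9] is of this kind: each of its chains occasionally jumps to a state of similar energy recorded earlier by a hotter chain. Theorem 2 of [9] asserts that each chain is nevertheless ergodic, with the intended steady-state distribution.

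The argument in [9] identifies a limit $S$ of the random transition kernels $S_n$ of a chain, and then treats the chain as if it were driven by $S$. Atchadé and Liu [3] and Andrieu, Jasra, Doucet and Del Moral [1] pointed out that the argument is incomplete. Convergence of $S_n(x,A)$ for fixed $x$ does not control the kernel at the current state, which itself depends on the stored samples.

Several repairs followed. Atchadé and Liu [3] assumed a minorization condition on the local moves, but, as explained in [1], they analyzed an averaged kernel in place of the simulated one. The authors of [1] obtained a strong law for two chains by means of Poisson equations and $U$-statistics, assuming minorization and a deterministic lower bound on the ring frequencies. Under drift and continuity conditions, Atchadé [2] and Fort, Moulines and Priouret [6] studied a version without energy rings, and Schreck, Fort and Moulines [13] a version with smoothed rings. The result closest to ours is due to Hua and Kou [7], who gave a complete proof for countable state spaces.

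The purpose of this article is to prove the theorem on a general state space without any of these additions. The proofs in [1, 3, 6, 13] pass through the invariant distribution of each kernel $S_n$. We never ask whether such a distribution exists. Instead we show that $S$ satisfies Doeblin's condition and that $S_nf\to Sf$ uniformly in the state for each bounded $f$. A telescoping sum then finishes the proof.

The individual devices are classical. The limiting kernel and the backward induction are those of [9]. That a bounded weight minorizes an independence sampler is well known [10, 11, 14]; for the limiting kernel of the sampler without rings this was noted in [2] and used by Atchadé and Wang [4] to study convergence rates. A martingale decomposition around the limiting kernel appears in the central limit analysis of [2], and a uniform law of large numbers was suggested as a possible route in [1], Remark 3. We obtain uniformity by the monotonicity argument of the Glivenko–Cantelli theorem. The telescoping goes back to Breiman [5] and to the theory of inhomogeneous chains [8].

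In Section 2 we describe the sampler and establish the two facts about its kernels. In Section 3 we deduce the theorem. Section 4 concludes with a discussion.

**2. The equi-energy sampler and its kernels.**

2.1. *The algorithm.* Let $\mathcal X$ carry a countably generated $\sigma$-field and a $\sigma$-finite measure $\lambda$, and let $h:\mathcal X\to\mathbb R$ be a measurable energy function. Fix energy levels $H_0<\cdots<H_K<H_{K+1}=\infty$ with $H_0\le\inf h$, and temperatures $1=T_0<\cdots<T_K$. For $0\le i,j\le K$, the target distributions and the energy sets are

$$\pi_i(dx)\propto e^{-(h(x)\vee H_i)/T_i}\,\lambda(dx),\qquad D_j=\{x:H_j\le h(x)<H_{j+1}\}.$$

Let $P_i$ be a Metropolis–Hastings (MH) kernel with invariant distribution $\pi_i$, and let $p=p_{\rm ee}\in(0,1)$.

The chain $X^{(K)}$ is a Markov chain with kernel $P_K$. For $i<K$, the chain $X^{(i)}$ starts $B+N$ steps after $X^{(i+1)}$, where $B$ is the burn-in period and $N$ is the period for building the initial rings. We count the time of each chain from its own start. When $X^{(i)}_{n+1}$ is drawn, the stored states of the chain above are then

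$$(1)\qquad X^{(i+1)}_k,\qquad B<k\le B+N+n+1.$$

Suppose $X_n^{(i)}=x\in D_j$. If no stored state lies in $D_j$, the chain moves by $P_i$. Otherwise it moves by $P_i$ with probability $1-p$ and attempts a jump with probability $p$. In a jump, $y$ is drawn uniformly from the stored states in $D_j$ and is accepted with probability

$$\alpha(x,y)=\min\left(1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\right);$$

on rejection the chain stays at $x$. Every update uses fresh randomness, so no chain influences those above it.

The hypotheses are the following.

(i) $P_K$ is irreducible and aperiodic.

(ii) $\int_{D_j}\pi_i(dx)P_i(x,D_{j-1})>0$ for $0\le i<K$ and $1\le j\le K$.

(iii) $\pi_i(D_j)>0$ for all $i$ and $j$.

Conditions (i) and (iii) are those of [9]. Condition (ii) is the downward half of their requirement that $P_i$ connect adjacent energy sets.

Let $\mathcal F$ be the set of measurable functions $f:\mathcal X\to[0,1]$. We write $\mu(f)=\int f\,d\mu$, and $\|\mu-\mu'\|=\sup_{f\in\mathcal F}|\mu(f)-\mu'(f)|$ for the total variation distance.

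For the top chain we use the classical ergodic theorem ([12], Chapters 9, 13 and 17; [14], Theorems 1 and 3 and Corollary 2). Under (i) there is a set $\mathcal X_0$ with $\pi_K(\mathcal X_0)=1$ such that, for the chain started at any $x\in\mathcal X_0$ and any $f\in\mathcal F$,

$$(2)\qquad \|P_K^n(x,\cdot)-\pi_K\|\to0,\qquad \frac1n\sum_{k=0}^{n-1}f(X_k^{(K)})\to\pi_K(f)\quad\text{a.s.}$$

If the MH proposal of $P_K$ has a density with respect to $\lambda$, one may take $\mathcal X_0=\mathcal X$.

2.2. *The limiting kernel.* Fix $i<K$ and write $\pi=\pi_i$, $\mu=\pi_{i+1}$ and $P=P_i$. Let $\mu_n$ be the empirical distribution of the stored states (1). Since $h\vee H=H+(h-H)^+$, the density of $\pi$ with respect to $\mu$ is proportional to

$$w(x)=\exp\left\{\frac{(h(x)-H_{i+1})^+}{T_{i+1}}-\frac{(h(x)-H_i)^+}{T_i}\right\}.$$

The energy levels and temperatures increase with $i$, so

$$(3)\qquad 0<w\le1,\qquad \pi(dy)=\frac{w(y)\mu(dy)}{\mu(w)},\qquad \alpha(x,y)=\min\left(1,\frac{w(y)}{w(x)}\right).$$

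For $f\in\mathcal F$ and $x\in D_j$, put $g_x(y)=\alpha(x,y)\{f(y)-f(x)\}1_{D_j}(y)$. The kernel used to draw $X_{n+1}^{(i)}$ is

$$(4)\qquad S_nf(x)=(1-p)Pf(x)+pf(x)+p\,\frac{\mu_n(g_x)}{\mu_n(D_j)}$$

if $\mu_n(D_j)>0$, and $S_nf(x)=Pf(x)$ otherwise. Define the limiting kernel $S$ by (4) with $\mu$ in place of $\mu_n$, and set

$$d_m(x)=\|S^m(x,\cdot)-\pi\|.$$

LEMMA 1. *Under* (ii) *and* (iii), $\sup_xd_m(x)\to0$ *as* $m\to\infty$.

PROOF. By (3), the measure $\pi(dx)\mu(dy)\alpha(x,y)$ is proportional to $\min\{w(x),w(y)\}\mu(dx)\mu(dy)$, which is symmetric. The limiting jump is thus reversible for $\pi$ on each $D_j$, and $\pi S=\pi$.

Also by (3), $\alpha(x,y)\ge w(y)$. With $c=p\mu(w)>0$, this gives

$$(5)\qquad S(x,A)\ge c\,\pi(A\cap D_j),\qquad x\in D_j.$$

Since $S\ge(1-p)P$ as well, we have

$$S^2(x,D_{j-1})\ge c(1-p)\int_{D_j}\pi(dy)P(y,D_{j-1}),\qquad x\in D_j,\ j\ge1,$$

and $S^2(x,D_0)\ge\{c\,\pi(D_0)\}^2$ for $x\in D_0$. Let $\eta>0$ be the least of these $K+1$ lower bounds. Then $S^{2K}(x,D_0)\ge\eta^K$ for all $x$, and (5) yields

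$$S^{2K+1}(x,A)\ge\eta^Kc\,\pi(A\cap D_0)\qquad\text{for all }x\text{ and }A.$$

The right-hand side is a measure of mass $\delta>0$ that does not depend on $x$. Hence each application of $S^{2K+1}$ multiplies the oscillation $\sup f-\inf f$ by at most $1-\delta$. As $\pi(f)=\pi(S^mf)$ lies between $\inf S^mf$ and $\sup S^mf$, we get $d_m(x)\le(1-\delta)^{\lfloor m/(2K+1)\rfloor}$. □

2.3. *The empirical kernels.* One definition lets us treat both modes of convergence at once. Call a uniformly bounded family of random variables $Z_n(f)$, $f\in\mathcal F$, *negligible* if, as $n\to\infty$,

$$Z_n(f)\to0\ \text{ a.s. for each }f,\qquad\text{and}\qquad\sup_{f\in\mathcal F}E|Z_n(f)|\to0.$$

Negligibility is clearly preserved by absolute values, finite linear combinations and Cesàro averages in $n$. It is also preserved when $f$ is replaced by $\Phi(f)$, for any nonrandom map $\Phi:\mathcal F\to\mathcal F$. Finally, $Z_n$ is negligible if, for every $\varepsilon>0$, $|Z_n(f)|$ is at most $\varepsilon$ plus a negligible family.

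LEMMA 2. *Suppose that* (iii) *holds and that $\nu_n=\mu_n-\mu$ is negligible. Then there is a negligible family $e_n(f)$ such that*

$$(6)\qquad\sup_x|S_nf(x)-Sf(x)|\le e_n(f),\qquad f\in\mathcal F.$$

PROOF. Put $a_t(y)=\min(1,w(y)/t)$ for $0<t\le1$, and $a_0=1$. Then $\alpha(x,\cdot)=a_{w(x)}$, and $a_t(y)$ is continuous and nonincreasing in $t\in[0,1]$. Define

$$\Delta_n(f)=\sup_{0\le t\le1}|\nu_n(a_tf)|,$$

which is measurable by continuity in $t$. Given $\varepsilon>0$, use the continuity of $t\mapsto\mu(a_t)$ to choose $0=t_0<\cdots<t_L=1$ with $\mu(a_{t_{l-1}}-a_{t_l})\le\varepsilon$ for all $l$. For $t_{l-1}\le t\le t_l$, monotonicity gives

$$\nu_n(a_{t_l}f)-\varepsilon\le\nu_n(a_tf)\le\nu_n(a_{t_{l-1}}f)+\varepsilon.$$

Thus $\Delta_n(f)\le\varepsilon+\sum_{l=0}^L|\nu_n(a_{t_l}f)|$, and $\Delta_n$ is negligible.

Now let $x\in D_j$. If $\mu_n(D_j)>0$, then (4) and $|g_x|\le1_{D_j}$ give

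$$|S_nf(x)-Sf(x)|=\frac{p}{\mu(D_j)}\left|\nu_n(g_x)-\frac{\mu_n(g_x)}{\mu_n(D_j)}\nu_n(D_j)\right|\le\frac{|\nu_n(g_x)|+|\nu_n(D_j)|}{\mu(D_j)}.$$

If $\mu_n(D_j)=0$, the final bound is at least 1 and so still holds. Since $|\nu_n(g_x)|\le\Delta_n(f1_{D_j})+\Delta_n(1_{D_j})$ and $|\nu_n(D_j)|\le\Delta_n(1_{D_j})$, we may take

$$e_n(f)=\sum_{j=0}^K\frac{\Delta_n(f1_{D_j})+2\Delta_n(1_{D_j})}{\mu(D_j)}.\qquad\square$$

**3. The steady-state distribution.** We can now prove Theorem 2 of [9], with ergodicity understood in both of its usual senses.

THEOREM 3. *Suppose* (i), (ii) *and* (iii) *hold. Start $X^{(K)}$ anywhere in $\mathcal X_0$ and the other chains anywhere in $\mathcal X$. Then for every $0\le i\le K$:*

(a) $n^{-1}\sum_{k=0}^{n-1}f(X_k^{(i)})\to\pi_i(f)$ *almost surely, for every bounded measurable $f$;*

(b) *the distribution of $X_n^{(i)}$ converges to $\pi_i$ in total variation.*

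PROOF. Let $\hat\pi_n^{(i)}$ be the empirical distribution of $X_0^{(i)},\ldots,X_{n-1}^{(i)}$. We show by backward induction on $i$ that $\hat\pi_n^{(i)}-\pi_i$ is negligible, which implies (a). The index $i$ is dropped where no confusion can arise.

If $i<K$, then $\|\mu_n-\hat\pi_n^{(i+1)}\|$ is at most a constant times $1/n$. So $\mu_n-\mu$ is negligible by the induction hypothesis, and Lemma 2 supplies (6). If $i=K$, set $S_n=S=P_K$ and $e_n=0$, so that (6) is trivial, and define $d_m$ as before.

Let $\mathcal G_n$ be generated by $X_0,\ldots,X_n$ and the entire paths of all higher chains. Since $X$ does not influence those chains,

$$(7)\qquad E[f(X_{n+1})\mid\mathcal G_n]=S_nf(X_n).$$

The variables $\xi_k(f)=f(X_{k+1})-S_kf(X_k)$ are therefore martingale differences bounded by 1. Their average over $k<n$ tends to 0 a.s. by the martingale strong law, and its second moment is at most $1/n$, so it is negligible. Averaging the identity

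$$(f-Sf)(X_k)=\{f(X_k)-f(X_{k+1})\}+\xi_k(f)+(S_kf-Sf)(X_k)$$

over $k<n$ and using (6), we see that $R_n(f)=\hat\pi_n(f-Sf)$ is negligible. Since $f-S^mf=\sum_{l<m}\{S^lf-S(S^lf)\}$, for every $m$ we have

$$(8)\qquad|\hat\pi_n(f)-\pi(f)|\le\sum_{l=0}^{m-1}|R_n(S^lf)|+\hat\pi_n(d_m).$$

For fixed $m$ the sum is negligible. It remains to bound $\hat\pi_n(d_m)$.

Let $\varepsilon>0$. If $i<K$, Lemma 1 gives an $m$ with $d_m\le\varepsilon$ everywhere. If $i=K$, then (2) and bounded convergence give an $m$ with $\pi(d_m)\le\varepsilon$. In that case $\hat\pi_n(d_m)-\pi(d_m)$ is bounded, does not depend on $f$, and tends to 0 a.s. by (2), so it is negligible. In both cases the right-hand side of (8) is at most $\varepsilon$ plus a negligible family. This completes the induction.

For $i=K$, part (b) is contained in (2). For $i<K$, put $r_n=\sup_{f\in\mathcal F}Ee_n(f)$, which tends to 0. By (6) and (7),

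$$|Ef(X_{n+1})-E\,Sf(X_n)|\le r_n\qquad\text{for all }f\in\mathcal F\text{ and all }n.$$

Applying this successively to $f,Sf,\ldots,S^{m-1}f$ yields

$$\sup_{f\in\mathcal F}|Ef(X_{n+m})-\pi(f)|\le r_n+\cdots+r_{n+m-1}+\sup_xd_m(x).$$

Let $n\to\infty$, and then let $m\to\infty$ using Lemma 1. This proves (b). □

REMARK 4. The set $\mathcal X_0$ is all of $\mathcal X$ for MH moves given by a proposal density, as in the description of the MH algorithm in [9]. For other moves it is already needed in the case $i=K$, which concerns an ordinary Markov chain.

REMARK 5. The two lemmas also give almost sure strong ergodicity on a countable space, the form of convergence considered in [7]. Given the higher chains, a chain of order $i<K$ is an inhomogeneous Markov chain with kernels $S_n$. For $n\ge k+m$, replacing the last $m$ kernels by $S$ one at a time gives

$$\sup_x|S_k\cdots S_{n-1}f(x)-\pi(f)|\le\sum_{l=0}^{m-1}e_{n-1-l}(S^lf)+\sup_xd_m(x).$$

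So for each $f$ the left-hand side tends to 0 a.s. If $\mathcal X$ is countable, apply this to the indicators of points. Dominated convergence in the formula $\|Q-\pi\|=\sum_y(\pi(y)-Q(y))^+$ then shows that, almost surely, $\sup_x\|S_k\cdots S_{n-1}(x,\cdot)-\pi\|\to0$ for every $k$.

**4. Discussion.** On a continuous state space the stored samples form a discrete measure, which does not approach $\pi_{i+1}$ in total variation. The usual perturbation theory for Markov kernels therefore does not apply. What we used in its place is convergence for one test function at a time, uniformly in the state. This holds because, within an energy set, the acceptance probabilities form a monotone family with a single real parameter. Uniformity in the state removes any need to understand the dependence between a chain and the samples that feed it.

This also accounts for the brevity of the argument. Only the nonrandom kernel $S$ has to mix, and it does so because $w\le1$. We need no invariant distributions or mixing bounds for the kernels $S_n$, no estimate of $S_{n+1}-S_n$, no Poisson equation and no topology on $\mathcal X$. Empty rings are covered by the same inequality as occupied ones. The only Markov chain theory quoted is (2), for the top chain.

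We know of no earlier proof of Theorem 3 in this generality; our comparison with [7] is at the level of results and not of individual proof steps. Laws of large numbers for unbounded functions, obtained under drift conditions in [2, 6, 13], and rates of convergence [4] are separate questions that we have not addressed.
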